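# Opinion Dynamics with Bounded Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the misreporting game of Jalan and Papachristou, strategic agents in a weighted undirected Friedkin–Johnsen network may claim any real number as their intrinsic opinion, and the equilibria solve a linear system. We ask what happens when each report must lie in a given interval.

The game still has a unique Nash equilibrium, but the difficulty of finding it now depends on the susceptibilities. If all agents have the same susceptibility, we compute the equilibrium exactly in strongly polynomial time, for all weights, intervals and sets of strategic agents.

If one honest agent may be much more stubborn than the others, the game can simulate any stopping turn-based stochastic game with rational probabilities. The simulating network has linearly many agents and weights of polynomial bit length. Its equilibrium reports, known to within $1/4$, reveal optimal strategies. Consequently, the general problem has a strongly polynomial algorithm if and only if these stochastic games do.

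## 1 Introduction

People who want to move a discussion often overstate their views. Jalan and Papachristou [13] model this by letting any set of users enter the Friedkin–Johnsen (FJ) dynamics [8] with false intrinsic opinions, each for her own benefit.

Their agents may report any real number. Opinions, however, are usually measured on a bounded scale, and equilibrium reports can leave it. Take two strategic agents joined by a unit edge, with susceptibility $1/2$ and opinions $\pm1$. They report $\pm3/2$. A platform can reconstruct the reports from public opinions [13, Eq. (10)], so a report that is off the scale exposes its author. This leads to our research question.

> ***(RQ)** If every lie must stay in a **plausible range**, what is the equilibrium, and how hard is it to find?*

Let $G$ be an undirected graph on $[n]$ with weights $w_{ij}\ge0$ and no loops. Agent $i$ has an intrinsic opinion $s_i$ and a susceptibility parameter $\alpha_i\in(0,1)$, where larger values mean more stubbornness. Her cost [2] is
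$$c_i(z)=(1-\alpha_i)\sum_j w_{ij}(z_i-z_j)^2+\alpha_i(z_i-s_i)^2 .$$
Reports $x$ produce the expressed opinions $z=Bx$, where $B=((I-A)L+A)^{-1}A$. Here $L$ is the Laplacian and $A=\mathrm{diag}(\alpha_i)$. We require each agent $i$ of the strategic set $S$ to report in a finite interval $[\ell_i,h_i]$. This covers both a common opinion scale and a budget on $|x_i-s_i|$.

We make three contributions.

**Characterizing the Bounded Equilibrium.** The equilibrium exists and is unique. Each strategic agent expresses the median of three weighted averages (Theorem 2.3).

**A Strongly Polynomial Algorithm for Equal Susceptibilities.** We find the equilibrium with a number of arithmetic operations polynomial in $n$ and $1/\min_{i\in S}B_{ii}$. With equal susceptibilities the second quantity is at most $n$, whatever the weights (Theorem 3.1).

**Stochastic Games from One Stubborn Agent.** Suppose that all susceptibilities equal $1/2$, except for one that may be exponentially close to $1$. The problem is then equivalent to solving stopping turn-based stochastic games, under strongly polynomial reductions (Theorem 4.2 and Corollary 4.3). In the construction the network is undirected and each liar minimizes a convex quadratic. The directed moves and the two opposing players both arise from the lies.

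### 1.1 Preliminaries and Notations

Put $a_i=\alpha_i/(1-\alpha_i)$, $d_i=\sum_jw_{ij}$ and $k=|S|\ge1$. Let $M=L+\mathrm{diag}(a)$ and $K=M^{-1}$, so that $B=K\,\mathrm{diag}(a)$. Define
$$F_i(z;c)=\frac{a_ic+\sum_jw_{ij}z_j}{a_i+d_i},\qquad X_i(z)=\frac{(Mz)_i}{a_i}.$$
Thus $F_i(z;c)$ is the FJ update of an agent who reports $c$, and $X(z)=B^{-1}z$ is the vector of reports that produces $z$. They are related by
$$z_i-F_i(z;c)=\frac{a_i}{a_i+d_i}\,\big(X_i(z)-c\big).\tag{1}$$

Throughout, $\|\cdot\|$ is the maximum norm and vector inequalities are entrywise. Rational inputs are given as pairs of integers. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input integers, and all intermediate numbers have polynomial bit length.

### 1.2 Related Work

**Strategic Misreporting.** The closest work is [13]. It describes the equilibria with unrestricted reports, if any exist, by a linear system. Linear descriptions also arise for costly misreporting in multiplex networks [6] and for competing external controllers of FJ dynamics [10]. Munif et al. [17] obtain clipped messages from senders who look one step ahead. In average voting with bounded ballots, Renault and Trannoy [21] describe the equilibrium outcome as a median. Theorem 2.3 has a similar form, with one coupled median per strategic agent.

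**Stochastic Games.** These games go back to Shapley [22], and their complexity was studied by Condon [5]. Many variants are polynomial-time equivalent [1]. Quasipolynomial algorithms appeared in 2026 [18, 23], and a later preprint announces polynomial-time approximation even for concurrent games [25]. For this reason we use the finer notion of strongly polynomial reduction. Strongly polynomial algorithms are known for a fixed discount factor [12, 24], and a polynomial operation bound is known for deterministic discounted games [16]. We know of no such algorithm for general probabilities and discounts, even with one player.

**Complementarity and Scaling Arguments.** Games on graphs reduce to P-matrix complementarity problems [9, 14]. Our reduction has less freedom, because all coefficients must come from the inverse of one symmetric matrix $M$. Our algorithm borrows two ideas. Its inner routine is monotone pivoting in the style of Chandrasekaran [4], nested as in double-obstacle problems [3]. Its analysis counts possible error scales, in the spirit of Radzik [20] and of Post and Ye [19].

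## 2 Strategic Opinion Formation with Bounded Reports

**Definition 2.1 (Bounded misreporting game).** The agents $i\in S$ simultaneously choose $x_i\in[\ell_i,h_i]$, and every other agent reports $x_i=s_i$. Agent $i$ pays $c_i(Bx)$.

We first identify the opinion at which a strategic agent aims. Define
$$\beta_i=B_{ii},\qquad P_{ij}=w_{ij}(K_{ii}-K_{ij}),\qquad T_i(z)=\beta_is_i+\sum_jP_{ij}z_j .$$
We call $T_i(z)$ the *target* of $i$. All proofs are in Appendix A.

**Lemma 2.2.** We have $0\le K_{ij}\le K_{ii}$ and $\sum_jK_{ij}a_j=1$. Moreover,
$$P_{ij}\ge0,\qquad \beta_i+\sum_jP_{ij}=1,\qquad \beta_i\ge \frac{a_i}{\sum_ja_j}.$$
At $z=Bx$, the derivative of $c_i(Bx)$ in $x_i$ is $2\alpha_i(z_i-T_i(z))$.

**Theorem 2.3 (Nash Equilibrium).** The game has exactly one Nash equilibrium $s'$, and it is pure. The vector $z'=Bs'$ is the unique fixed point of
$$\Phi_i(z)=\begin{cases}\operatorname{median}\{F_i(z;\ell_i),\,T_i(z),\,F_i(z;h_i)\},& i\in S,\\ F_i(z;s_i),& i\notin S.\end{cases}$$
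It is nondecreasing in every $s_j$, $\ell_j$ and $h_j$.

Clipping the unrestricted equilibrium does not give $s'$. In the two-agent example with the interval $[-2,1]$, clipping gives $(1,-3/2)$, whereas $s'=(1,-7/5)$.

## 3 Computing the Equilibrium

Let $\beta=\min_{i\in S}B_{ii}$.

**Theorem 3.1.** Algorithm 1 finds $s'$ exactly by solving $O(\beta^{-1}nk^3\log^2(2n/\beta))$ linear systems of order at most $n$, after computing $K$. It is strongly polynomial on any class of instances where $1/\beta$ is polynomial in $n$. This includes all instances with equal susceptibilities, for which $\beta\ge1/n$.

The results for a fixed discount factor do not apply directly to $\Phi$, since $d_i/(a_i+d_i)$ can be arbitrarily close to $1$. We therefore freeze the targets and solve the rest of the problem exactly.

For $t\in\mathbb R^S$, let $\Phi^t$ be $\Phi$ with each $T_i(z)$ replaced by the constant $t_i$. Let $Z(t)$ be its fixed point.

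A *pattern* $\sigma$ labels each strategic agent *low*, *free* or *high*. Let $Z^\sigma(t)$ solve the linear system that imposes, respectively, $X_i(z)=\ell_i$, $z_i=t_i$ or $X_i(z)=h_i$, together with $X_i(z)=s_i$ outside $S$. Put
$$\Psi(y)=Z(T(y)),\qquad \Psi^\sigma(y)=Z^\sigma(T(y)).$$

**Lemma 3.2.** The maps $\Psi$ and $\Psi^\sigma$ are contractions with factor $1-\beta$, and $\Psi(z')=z'$.

Write $z^\sigma$ for the fixed point of $\Psi^\sigma$. It solves one linear system, in which free agents satisfy $z_i=T_i(z)$.

**Lemma 3.3.** Given $t$, one can find $Z(t)$, and a pattern $\sigma$ with $Z^\sigma(t)=Z(t)$, by solving at most $(k+1)^2$ linear systems.

> **Algorithm 1: Equilibrium with Bounded Reports**
>
> 1. Set $m=\lceil1/\beta\rceil\,\lceil\log_2(96n^3/\beta^2)\rceil$ and choose any pattern $\sigma$.
> 2. Set $y\leftarrow z^\sigma$. If $\Phi(y)=y$, return $X(y)$.
> 3. Repeat $y\leftarrow\Psi(y)$ a total of $m$ times.
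> 4. Find $\sigma$ with $\Psi^\sigma(y)=\Psi(y)$ and go to step 2.

Contraction alone gives a running time that depends on the bit length of the data. The next lemma removes this dependence. Although there are $3^k$ patterns, their errors occupy few scales. Its proof relies on the symmetry of the weights.

**Lemma 3.4 (Few Error Scales).** The nonzero values of $\|z^\sigma-z'\|$, over all patterns $\sigma$, are covered by $O(nk\log 2k)$ intervals of the form $[\lambda,\,16n^3\lambda/\beta]$.

For the proof we use the following published result.

**Lemma 3.5 (Goemans; see [20]).** Let $p\ge2$, $c\in\mathbb R^p_{\ge0}$ and $u_1,\dots,u_q\in\{-1,0,1\}^p$. If $0<u_{j+1}\cdot c\le\frac12\,u_j\cdot c$ for all $j<q$, then $q=O(p\log p)$.

## 4 The Effect of One Stubborn Agent

A *stochastic game* here is a directed graph on $N\ge3$ vertices, with parallel arcs allowed and no loops. Two vertices are sinks, with payoffs $0$ and $1$. Every other vertex has two outgoing arcs and is a *max*, *min* or *random* vertex. Max and min vertices are called *controlled*. The arcs $e,e'$ leaving a random vertex carry positive integers $b_e,b_{e'}$, and $e$ is taken with probability $\pi_e=b_e/(b_e+b_{e'})$.

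The game is *stopping* if play reaches a sink almost surely, from every vertex and under all strategies. Its value vector $v$ is then the unique vector that equals the payoff at each sink and the maximum, minimum or expectation over the successors elsewhere. Arcs attaining these maxima and minima form optimal strategies [5, 22].

Discounted turn-based games and Markov decision processes take this form after rescaling the rewards, treating the discount as a stopping probability, and splitting each move into binary steps.

**Proposition 4.1.** Computing $s'$ reduces, in strongly polynomial time, to computing the values of a stopping stochastic game with $O(n^2)$ vertices.

The converse holds for a very restricted family of instances.

**Theorem 4.2.** From a stopping stochastic game with $N$ vertices, one can construct a bounded misreporting game with the following properties. The construction takes $O(N)$ arithmetic operations on numbers of polynomial bit length.

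1. There are at most $3N$ agents. All have $\alpha_i=1/2$, except for one honest agent.
2. All intrinsic opinions lie in $\{-1,0,1\}$.
3. Every strategic agent has two neighbors, intrinsic opinion $0$ and interval $[-1,1]$.
4. Strategic agents correspond to arcs. Let $\|\hat s-s'\|\le1/4$. Choosing at each controlled vertex an outgoing arc with the smallest $|\hat s_e|$ gives optimal strategies for both players.

**The Construction.** Let $Q=2^N\prod(b_e+b_{e'})$, with the product taken over the random vertices. Choose an integer $R\ge CNQ^{N+1}$, where $C$ is a sufficiently large absolute constant. For Theorem 4.2 we take equality.

- An honest *anchor* $o$ has $s_o=0$ and $a_o=R^6$. All other agents have $a_i=1$.
- Each vertex $p$ becomes an honest agent. Her opinion is $+1$ at a max vertex, $-1$ at a min vertex, $0$ at a random vertex, and the payoff at a sink.
- Each vertex is joined to $o$, with weight $2R^3$ for a sink and $R^2$ otherwise.
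- Each arc $e=(p,q)$ becomes a strategic agent, joined to $q$ with weight $R$ and to $p$ with weight $W_e$. Here $W_e=\pi_eR^4$ if $p$ is random, and $W_e=R^5$ if $p$ is controlled.

The idea is that agent $e$ can move $p$ but can hardly move $q$. She therefore lies so as to pull $p$ toward $q$, which makes the arc directed. At a random vertex, the two pulls balance at a weighted average. At a max vertex, the vertex's own opinion $+1$ cancels one capped downward pull, so the vertex follows its higher successor. Min vertices are symmetric.

**Corollary 4.3.** Either all or none of the following problems have strongly polynomial algorithms:

- computing $s'$ in general;
- computing $s'$ when all susceptibilities but one equal $1/2$ and all intervals are $[-1,1]$;
- computing the values of stopping stochastic games.

**Corollary 4.4.** Already for the second class of instances, deciding whether $z'_i$ exceeds a given rational is P-hard under logarithmic-space reductions.

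With unrestricted reports, the same question amounts to linear algebra and lies in NC.

## 5 Managerial Insights and Discussion

### 5.1 Platform Governance

**Simulating a Cap.** A platform that limits how extreme a stated position may be must recompute the equilibrium, because capping one agent changes the best reports of the others. For equal susceptibilities, as in the experiments of [13], Algorithm 1 does this exactly in strongly polynomial time.

**Direction of an Intervention.** Lowering any upper limit weakly lowers every expressed opinion, even after all strategic agents have responded. This conclusion needs no knowledge of $S$.

**Self-Influence.** The relevant computational parameter is $B_{ii}$, the weight of a liar's report in her own expressed opinion. In the construction of Section 4, a single very stubborn agent makes all of these weights exponentially small.

### 5.2 Conclusion

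With bounded reports, the equilibrium is unique and is the value vector of a stochastic game, up to an affine rescaling. Equal susceptibilities allow a strongly polynomial solution, while one exception captures all stopping turn-based games. We have not optimized the exponent of the algorithm. The construction uses exponentially large weights, and we leave open whether an unweighted version exists.

## References

1. D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. ISAAC, 2009.
2. D. Bindel, J. Kleinberg and S. Oren. How bad is forming your own opinion? *Games Econ. Behav.* 92, 2015.
3. O. Bokanowski, S. Maroso and H. Zidani. Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.* 47, 2009.
4. R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch* 7, 1970.
5. A. Condon. The complexity of stochastic games. *Inform. Comput.* 96, 1992.
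6. R. Ebrahimi and M. Franceschetti. Strategic opinion manipulation in multiplex networks. arXiv:2609.22524.
7. J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 1967.
8. N. Friedkin and E. Johnsen. Social influence and opinions. *J. Math. Sociol.* 15, 1990.
9. B. Gärtner and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. FCT, 2005.
10. G. Gentil and A. Bhaya. Competitive one-step-ahead control of Friedkin–Johnsen networks. arXiv:2608.27623.
11. L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
12. T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60, 2013.
13. A. Jalan and M. Papachristou. Opinion dynamics with multiple adversaries. WWW, 2026. arXiv:2502.15931.
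14. M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. CiE, 2008.
15. B. Korte and J. Vygen. *Combinatorial Optimization*. Springer, 2000.
16. T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
17. H. Munif, A. Couthures, V. S. Varma, S. Lasaulce and T. Başar. Network-induced strategic communication in opinion dynamics. arXiv:2607.16036.
18. OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, 2026.
19. I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.* 40, 2015.
20. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
21. R. Renault and A. Trannoy. Protecting minorities through the average voting rule. *J. Public Econ. Theory* 7, 2005.
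22. L. Shapley. Stochastic games. *PNAS* 39, 1953.
23. A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122.
24. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36, 2011.
25. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

## A Proofs

We repeatedly use the following *comparison principle*. Let $\Lambda$ be an order-preserving contraction with fixed point $z^\circ$. A *subsolution* $z\le\Lambda(z)$ satisfies $z\le z^\circ$, and a *supersolution* $z\ge\Lambda(z)$ satisfies $z\ge z^\circ$. Both statements follow by iterating $\Lambda$.

The principle applies whenever each coordinate of $\Lambda$ is built by minima and maxima from affine functions whose coefficients are nonnegative and sum to less than $1$. By (1), the system defining $Z^\sigma(t)$ is a fixed-point equation of this kind.

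### Proof of Lemma 2.2

Let $g$ be column $i$ of $K$. Then $(Mg)_j=a_jg_j+\sum_lw_{jl}(g_j-g_l)$ equals $1$ for $j=i$ and $0$ otherwise. If $j$ minimizes $g$, then $a_jg_j\ge(Mg)_j\ge0$, so $g\ge0$. If $j$ maximizes $g$, then $(Mg)_j\ge a_jg_j>0$, so $j=i$. Hence $0\le K_{ij}\le K_{ii}$ and $P_{ij}\ge0$.

The equation $(Mg)_i=1$ reads $\beta_i+\sum_jP_{ij}=1$. From $M\mathbf 1=a$ we get $1=\sum_jK_{ij}a_j\le K_{ii}\sum_ja_j$, which gives the bound on $\beta_i=a_iK_{ii}$.

Finally, $\partial z_j/\partial x_i=a_iK_{ij}$ and $(1-\alpha_i)a_i=\alpha_i$. Therefore
$$\frac{\partial c_i}{\partial x_i}=2\alpha_i\Big[\sum_jP_{ij}(z_i-z_j)+\beta_i(z_i-s_i)\Big]=2\alpha_i\big(z_i-T_i(z)\big).\qquad\square$$

### Proof of Theorem 2.3

Against any mixed strategies of the others, the expected cost of $i$ is a quadratic in $x_i$ with leading coefficient at least $\alpha_i\beta_i^2>0$. Her best response is unique, so every equilibrium is pure.

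By Lemma 2.2, a vector $z$ comes from an equilibrium exactly when $X_i(z)=s_i$ outside $S$ and, for $i\in S$,
$$X_i(z)\in[\ell_i,h_i],\qquad z_i>T_i(z)\Rightarrow X_i(z)=\ell_i,\qquad z_i<T_i(z)\Rightarrow X_i(z)=h_i.\tag{2}$$
By (1), condition (2) says that $z_i$ is the point of $[F_i(z;\ell_i),F_i(z;h_i)]$ nearest to $T_i(z)$. That point is $\Phi_i(z)$.

By Lemma 2.2, $\Phi$ is an order-preserving contraction, so it has exactly one fixed point. It is also nondecreasing in $s$, $\ell$ and $h$, so comparison gives the last claim. $\square$

### Proof of Lemma 3.2

Let $\delta=\|t-\bar t\|$. Adding $\delta\mathbf 1$ to $z$ raises each $F_i$ by at most $\delta$, so $Z(\bar t)+\delta\mathbf 1$ is a supersolution for $\Phi^t$. Comparison and symmetry give $\|Z(t)-Z(\bar t)\|\le\delta$. The same argument applies to $Z^\sigma$.

By Lemma 2.2, $T=(T_i)_{i\in S}$ is $(1-\beta)$-Lipschitz, which proves the first claim. The second holds because $z'$ is a fixed point of $\Phi^{T(z')}$. $\square$

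### Proof of Lemma 3.3

For $D\subseteq S$, let $\Lambda^D$ have coordinates $F_i(z;\ell_i)$ on $D$, $\min\{t_i,F_i(z;h_i)\}$ on $S\setminus D$, and $F_i(z;s_i)$ outside $S$.

*Inner loop.* To find the fixed point of $\Lambda^D$, label $D$ low and the rest of $S$ free. Compute $z=Z^\sigma(t)$, relabel as high every free agent with $X_i(z)>h_i$, and repeat until no label changes. This takes at most $k+1$ solves.

By (1), each solution is a supersolution for the next pattern, so the solutions decrease. A high agent had $z_i=t_i$ when she was relabeled, so she keeps $z_i\le t_i$. At termination, high agents satisfy $z_i=F_i(z;h_i)\le t_i$ and free agents satisfy $z_i=t_i\le F_i(z;h_i)$. Thus $z=\Lambda^D(z)$.

*Outer loop.* Start with $D=\emptyset$. Compute the fixed point $z$ of $\Lambda^D$, add to $D$ every $i\in S$ with $X_i(z)<\ell_i$, and repeat until $D$ stops growing. This takes at most $k+1$ inner loops.

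An added agent was free, so she had $z_i=t_i$. By (1), $z$ is a subsolution for the next map, so the solutions increase and $z_i\ge t_i$ holds on $D$ throughout. At termination, (2) holds with $t_i$ in place of $T_i(z)$. Hence $z=Z(t)$, and the last pattern is the required one. $\square$

### Proof of Lemma 3.4

Fix $\sigma$, let $J$ be its set of free agents, and put $\xi=z^\sigma-z'$. Maxima over empty sets are taken to be $0$.

For $i\notin J$, let $\rho_i=(M\xi)_i$. This equals $0$ for an honest agent, $a_i(\ell_i-s_i')$ for a low agent and $a_i(h_i-s_i')$ for a high agent. For $i\in J$,
$$\xi_i-\sum_jP_{ij}\xi_j=\gamma_i,\qquad\text{where }\gamma_i=T_i(z')-z_i'.$$
The numbers $\gamma_i$ do not depend on $\sigma$. Put $\gamma=\max_{i\in J}|\gamma_i|$.

*Step 1: separating the free agents.* Let $f$ vanish on $J$ and satisfy $(Mf)_i=\rho_i$ outside $J$. It exists because $M$ is positive definite. Outside $J$ we have $(M(\xi-f))_i=0$, and hence $|\xi_i-f_i|\le\frac{d_i}{a_i+d_i}\|\xi-f\|$. It follows that
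$$\|\xi-f\|\le\max_{i\in J}|\xi_i|\le\gamma+(1-\beta)\|\xi\|.$$
Together with the equation for $\gamma_i$, this gives
$$\|f\|\le2\|\xi\|,\qquad\gamma\le2\|\xi\|,\qquad\beta\|\xi\|\le\|f\|+\gamma.\tag{3}$$

*Step 2: estimating $f$ by a cut.* For nonempty $U\subseteq[n]\setminus J$, define
$$\rho(U)=\sum_{i\in U}\rho_i,\qquad\kappa(U)=\sum_{i\in U}a_i+\sum_{i\in U,\,j\notin U}w_{ij},\qquad\mu=\max_U\frac{|\rho(U)|}{\kappa(U)}.$$
Sum the equations $(Mf)_i=\rho_i$ over $U$. The internal edges cancel by symmetry, so
$$\rho(U)=\sum_{i\in U}a_if_i+\sum_{i\in U,\,j\notin U}w_{ij}(f_i-f_j).\tag{4}$$
Thus $\mu\le2\|f\|$.

Conversely, suppose $\|f\|=\max_if_i>0$; the negative case is symmetric. Sort the positive values of $f$ together with $0$. Two consecutive values differ by at least $\|f\|/n$. Let $U$ consist of the agents above this gap. It avoids $J$, and (4) gives $\rho(U)\ge\kappa(U)\|f\|/n$. Hence $\|f\|\le n\mu$.

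With $E=\max\{\mu,\gamma\}$, the inequalities (3) now give
$$E/4\le\|\xi\|\le2nE/\beta.\tag{5}$$

*Step 3: counting scales.* As $\sigma$ varies, $\gamma$ takes at most $k$ nonzero values.

Every $\rho(U)$ is a subset sum of the $2k$ fixed numbers $a_i(\ell_i-s_i')$ and $a_i(h_i-s_i')$. Cover the nonzero absolute values of these sums greedily from the top, by intervals $(\nu/2,\nu]$ whose right endpoint is the largest uncovered value. By Lemma 3.5, $O(k\log2k)$ intervals suffice.

Now add to $G$ a ground vertex, joined to each $i$ with weight $a_i$, and fix a maximum spanning tree of the enlarged graph. This tree has $n$ edges and contains a heaviest edge of every cut [15]. The quantity $\kappa(U)$ is the weight of a cut with at most $n^2$ edges. So $\omega\le\kappa(U)\le n^2\omega$, where $\omega$ is one of the $n$ tree weights.

Every nonzero $E$ therefore lies in one of $O(nk\log2k)$ fixed intervals whose endpoints have ratio at most $2n^2$. Inequality (5) enlarges this ratio by a factor $8n/\beta$. $\square$

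### Proof of Theorem 3.1

Suppose a round starts with error $\eta=\|z^\sigma-z'\|>0$. After step 3, Lemma 3.2 gives $\|y-z'\|\le(1-\beta)^m\eta$. Let $\sigma^+$ be the pattern found in step 4. Since $\Psi^{\sigma^+}$ is a contraction that agrees with $\Psi$ at $y$,
$$\|z^{\sigma^+}-y\|\le\frac{\|\Psi(y)-y\|}{\beta}\le\frac{2\|y-z'\|}{\beta}.$$
Using $(1-\beta)^{\lceil1/\beta\rceil}\le1/2$, we obtain
$$\|z^{\sigma^+}-z'\|\le\frac3\beta(1-\beta)^m\eta\le\frac{\beta}{32n^3}\,\eta.$$

So no two rounds start with errors in the same interval of Lemma 3.4. After $O(nk\log2k)$ rounds the error is zero, and step 2 returns $s'$. By Lemma 3.3, each round uses $O(mk^2)$ linear systems. This gives the stated count.

Each round restarts from some $z^\sigma$, whose bit length is polynomial in that of the input. Every vector computed in the round is its image under at most $m+1$ affine maps $\Psi^{\sigma}$, each of polynomial bit length. All bit lengths are therefore polynomial in the input length and $m$. Gaussian elimination is strongly polynomial [7], so the algorithm is strongly polynomial when $1/\beta$ is polynomial in $n$. For equal susceptibilities, Lemma 2.2 gives $\beta\ge1/n$. $\square$

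### Proof of Proposition 4.1

Each $F_i$ and $T_i$ is a convex combination of coordinates of $z$ and one constant. After an increasing affine change of scale, we may therefore assume that all $s_i,\ell_i,h_i$ lie in $[0,1]$.

Create one vertex per agent. Regard a constant $c$ as the lottery that reaches sink $1$ with probability $c$ and sink $0$ otherwise. Then each $F_i$ and $T_i$ is a lottery over the agent vertices and the sinks, and it can be implemented by $O(n)$ binary random vertices. Its probabilities are computed from $K$ in strongly polynomial time.

An honest agent's vertex leads to the lottery $F_i(\cdot;s_i)$. A strategic agent's vertex uses one max vertex and one min vertex to implement
$$\max\{F_i(\cdot;\ell_i),\ \min\{T_i,\ F_i(\cdot;h_i)\}\}=\Phi_i .$$
Every lottery reaches a sink with positive probability, so the game is stopping. Its values at the agent vertices form a fixed point of $\Phi$. They equal $z'$, and $s'=X(z')$. $\square$

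### Proof of Theorem 4.2

Properties 1–3 and the operation count are immediate from the construction. We prove property 4.

Put $\varepsilon=1/(16Q)$ and $\theta=\varepsilon Q^{-N}$. All constants in the $O(\cdot)$ terms below are absolute and independent of $C$. Since $N/R\le16\theta/C$, we may choose $C$ so that $R\theta\ge2$ and each $O(N/R)$ term below is at most $\theta/2$ in absolute value. Note also that $\pi_e\ge2/Q$ and $W_e\ge R^3$.

The *cell* of a vertex $p$ consists of $p$ and the agents of its outgoing arcs. The edges leaving a cell are its anchor edge and at most $2N$ edges of weight $R$. So, for every vector $f$,
$$\sum_{j\in\mathrm{cell}(p)}(Mf)_j=w_{po}(f_p-f_o)+O(NR\|f\|).\tag{6}$$

*Step 1: the targets.* Fix an arc $e=(p,q)$ and let $g$ be column $e$ of $K$. Lemma 2.2 gives
$$\|g\|=g_e,\qquad 0\le g_o\le R^{-6},\qquad 0\le g_e-g_p=P_{ep}/W_e\le R^{-3}.$$
Apply (6) with $f=g$ to the cell of $p$, which contains $e$. This yields $1=R^2g_e(1+O(N/R))+O(1/R)$, and so $g_e=R^{-2}(1+O(N/R))$.

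Apply it next to the cell of $q$, which does not contain $e$. This yields $w_{qo}(g_q-g_o)=O(N/R)$, and so $g_q=O(NR^{-3})$. Therefore
$$\beta_e=O(R^{-2}),\qquad P_{eq}=R(g_e-g_q)=R^{-1}(1+O(N/R)).\tag{7}$$

*Step 2: the reports.* Call a vector $z$ *admissible* if

- $y_p:=R^3z_p$ lies in $[-1,1]$ at every vertex $p$,
- $|z_o|\le R^{-5}$, and
- $z_e=\Phi_e(z)$ for every arc $e$.

For $e=(p,q)$, the value $\Phi_e(z)$ depends only on $z_p$ and $z_q$. So any such $y$ and $z_o$ determine exactly one admissible vector.

Let $z$ be admissible and put $\Delta_e=y_q-y_p$. Since $s_e=0$, equation (7) gives
$$T_e(z)-z_p=P_{eq}(z_q-z_p)-\beta_ez_p=R^{-4}\big(\Delta_e+O(N/R)\big).$$
The report $c$ that solves $F_e(z;c)=T_e(z)$ is
$$c=(1+W_e+R)\big(T_e(z)-z_p\big)+z_p+R(z_p-z_q).$$
The last two terms are $O(R^{-2})$, and $W_e\ge R^3$. The equation $z_e=\Phi_e(z)$ says that $X_e(z)$ is $c$ clipped to $[-1,1]$. Hence
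$$X_e(z)=\operatorname{clip}\Big(W_eR^{-4}\big(\Delta_e+O(N/R)\big)\Big).\tag{8}$$
For an arc leaving a controlled vertex we have $W_eR^{-4}=R$, so
$$\Delta_e\le-\theta\ \Rightarrow\ X_e(z)=-1,\qquad\quad\Delta_e\ge\theta\ \Rightarrow\ X_e(z)=1.\tag{9}$$

Since $z_e=F_e(z;X_e(z))$ and $|X_e(z)|\le1$, we also have $\|z\|\le2R^{-3}$. Now apply (6) with $f=z$. At a vertex $p$ with outgoing arcs $e,e'$,
$$X_p(z)=-X_e(z)-X_{e'}(z)+O(N/R).\tag{10}$$
At a sink $p$,
$$X_p(z)=2y_p+O(N/R).\tag{11}$$

*Step 3: a decreasing potential.* Order the vertices, sinks first, so that each controlled vertex comes after both of its successors and each random vertex comes after at least one. This can be done greedily. If the process got stuck, the players could keep play among the remaining vertices forever, contradicting the stopping property.

Give the $j$th vertex the potential $\tau=1-Q^{-j}$. Along either arc of a controlled vertex, $\tau$ drops by at least $Q^{-N}$. At a random vertex in position $j$, the expected next potential is at most $1-(2/Q)Q^{-(j-1)}$. So there too it drops by at least $Q^{-N}$, in expectation.

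*Step 4: bounding the equilibrium.* Let $z^\pm$ be the admissible vectors with
$$y^\pm=v/2\pm\varepsilon\tau,\qquad z_o^\pm=\pm R^{-5}.$$
We show that $z^+$ is a supersolution for $\Phi$. Equality holds at the strategic agents. By (1), it remains to check $X_i(z^+)\ge s_i$ at each honest agent.

- *Anchor.* We have $(Mz^+)_o\ge R-2N>0$.
- *Sink.* By (11), $X_p\ge v_p+2\varepsilon\tau_p-\theta/2\ge v_p=s_p$.
- *Random vertex.* Step 3 gives $\pi_e\Delta_e+\pi_{e'}\Delta_{e'}\le-\theta$. Both differences are at most $1/2+\varepsilon$ in absolute value, so no clipping occurs in (8). By (8) and (10), $X_p\ge\theta/2>0=s_p$.
- *Max vertex.* Both arcs have $\Delta\le-\theta$. By (9) and (10), $X_p\ge2-\theta/2>1=s_p$.
- *Min vertex.* An optimal arc has $\Delta\le-\theta$, so its report is $-1$. The other report is at most $1$. By (10), $X_p\ge-\theta/2>-1=s_p$.

Reversing the inequalities and exchanging the roles of max and min shows that $z^-$ is a subsolution. By comparison, $z^-\le z'\le z^+$. Thus $z'$ is admissible, and
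$$|R^3z_p'-v_p/2|\le\varepsilon\quad\text{at every vertex }p.\tag{12}$$

*Step 5: reading off the strategies.* Fix optimal strategies. Then $v$ solves a nonsingular integer system. Its rows have $\ell_1$-norm at most $2(b_e+b_{e'})$ at random vertices and at most $2$ elsewhere, so its determinant is at most $Q$ in absolute value. By Cramer's rule, distinct entries of $v$ differ by at least $1/Q$.

Consider a controlled vertex $p$. If its successors have equal values, either arc is optimal. Otherwise, let $e$ be the suboptimal arc and $e'$ the optimal one.

At a max vertex, (12) gives $\Delta_e\le-1/(2Q)+2\varepsilon\le-\theta$, so $s_e'=-1$ by (9). At a min vertex, the same argument gives $s_e'=1$. In both cases $s_e'=-s_p$. Since $X_p(z')=s_p$, equation (10) gives $|s_{e'}'|\le\theta/2<1/8$.

Therefore $|\hat s_{e'}|<3/8$ and $|\hat s_e|\ge3/4$, so the rule in property 4 selects the optimal arc. $\square$

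### Proofs of Corollaries 4.3 and 4.4

In Corollary 4.3, the second problem is a special case of the first, and Proposition 4.1 reduces the first to the third. Theorem 4.2 reduces the third to the second, because optimal strategies determine the values through one linear system.

For Corollary 4.4, view a monotone Boolean circuit of fan-in two as an acyclic game. OR gates are max vertices, AND gates are min vertices, and the input constants are the sinks. Here $Q=2^N$, so we may take $R=2^{cN^2}$ for a large absolute integer $c$. The instance can then be written in logarithmic space. By (12), the output gate $p$ is true exactly when $z_p'>R^{-3}/4$. Evaluating monotone circuits is P-complete [11]. $\square$
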